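\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ccab}{\mathcal{C}_{\alpha,\beta}(\cP)}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE\bf The exact number of messages per sensor\\ needed for unstructured sequential testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center must decide quickly whether an unknown subset of sensors observes a signal. We determine how many messages each sensor must be allowed to send for the expected sample size to be asymptotically minimal under the null and under every subset. For independent sensors the answer is two. Two bits per sensor, over the whole duration of the test, match the best centralized test, even for non-i.i.d.\ data. One message never does, whatever its length, and we find the exact first-order optimum with one message. For dependent sensors, under a mild regularity condition, three pulses per sensor are optimal among all tests with a vanishing communication rate, even if the dependence is unknown. In Gaussian networks, arbitrarily weak correlation makes the third message necessary.
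\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

A network of $K$ sensors reports to a fusion center. At each time $t\in\mathbb{N}$, sensor $k\in[K]:=\{1,\ldots,K\}$ records an observation $X_t^k$. Until Section \ref{sec4} the sensors are mutually independent. Unless stated otherwise, the observations of sensor $k$ are i.i.d., with density $f_1^k$ if it is affected by a signal and $f_0^k$ if it is not, relative to a $\sigma$-finite measure $\nu^k$. The Kullback--Leibler numbers
$$I_1^k:=D(f_1^k\|f_0^k),\qquad I_0^k:=D(f_0^k\|f_1^k)$$
lie in $(0,\infty)$. We write $\Pro_1^k,\Pro_0^k$ for the two laws of the sequence $X^k$, and $Z_t^k$ for their log-likelihood ratio up to time $t$. For $\cA\subset[K]$, let $\Pro^{\cA}$ be the law of all the data when $\cA$ is the affected set, and put
$$\Pro_0:=\Pro^{\emptyset},\qquad Z^{\cA}:=\sum_{k\in\cA}Z^k,\qquad I_j^{\cA}:=\sum_{k\in\cA}I_j^k .$$

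The null hypothesis $\cA=\emptyset$ is to be tested against $\cA\in\cP$, where $\cP$ is a family of nonempty sets. The problem is \textit{unstructured} when $\cP$ contains all of them. A sequential test is an almost surely finite stopping time $T$ with a decision $d\in\{0,1\}$. It may use a random seed $U$ that is independent of the data and known to all parties. Let $\ccab$ be the class of tests with
$$\Pro_0(d=1)\le\alpha,\qquad \max_{\cA\in\cP}\Pro^{\cA}(d=0)\le\beta .$$
Limits are taken as $\alpha,\beta\to0$ with $K$ fixed, and $x\lesssim y$ means $\limsup x/y\le1$. A test in $\ccab$ is \textit{asymptotically optimal} if, under $\Pro_0$ and under each $\Pro^{\cA}$ with $\cA\in\cP$, its expected sample size is asymptotic to the infimum over $\ccab$.

Fellouris and Tartakovsky \cite{FT13} constructed an asymptotically optimal test for the unstructured problem that takes $O(K)$ operations per time step. Under a second moment condition they also gave a version with one-bit messages, sent whenever $Z^k$ has risen by a further amount $\Delta^k=o(|\log\alpha|)$. The number of messages needed to reject the null then tends to infinity. They left the case of dependent sensors open.

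The centralized theory has since been extended to non-i.i.d.\ data, arbitrary $\cP$ and higher moments of $T$ \cite{FT17}, and to dependent streams \cite{CF}. Higher-order results are known for finitely many alternatives \cite{FTa} and for multiple testing \cite{LS}. None of these works limits communication. The decentralized tests of \cite{Mei,FM,LLWL} assume that the affected sensors are known. When at most one sensor is affected, a bank of local SPRTs is asymptotically optimal with one bit per sensor \cite{TLY}. To our knowledge, no test with a bounded number of transmissions was known to be asymptotically optimal in the unstructured problem.

We call a test \textit{one-way with budget $q$} if the following hold.
\begin{itemize}
\item Each sensor sends at most $q$ messages in total.
\item Whether and what a sensor transmits at time $t$ depends only on $U$ and on its own observations up to $t$.
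\item The fusion center uses only $U$, the current time, and the messages received so far with their times and senders.
\end{itemize}
The length of a message is not restricted. We seek the smallest budget that is compatible with asymptotic optimality.

\subsection{Main contributions}

Our first result is that \textit{two bits per sensor suffice} (Theorem \ref{th:two}). This holds for any $\cP$ and any relative rates of $\alpha$ and $\beta$, and no second moment is needed. It also holds for higher moments of $T$, and for non-i.i.d.\ data under the $r$-complete convergence condition of \cite{FT17}. The test retains the sum of local statistics used in \cite{FT13}. The difference is that a silent sensor is credited with evidence at a fixed rate, and speaks when its data no longer justify the credit. Silence is also informative in the censoring schemes of \cite{RWB}, and we split the lower threshold among the sensors as Mei \cite{Mei} does.

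Second, we find the \textit{exact first-order optimum with one message} in the unstructured problem (Theorems \ref{th:onelow} and \ref{th:oneup}). It is expressed through Hoeffding's error exponent \cite{Hoe}, and one test attains it for all subsets at once. It is strictly worse than the centralized optimum whenever two or more sensors are affected. The smallest budget in the model of \cite{FT13} is therefore exactly two, for all densities and all $K\ge2$.

Third, we remove the independence assumption. \textit{Three pulses per sensor} are optimal among all tests that exchange $o(|\log\alpha|)$ bits, including those with feedback (Theorems \ref{th:deplow}--\ref{th:depup}). The joint laws may be known, partly known or unknown, subject to a regularity condition. For a signal in correlated Gaussian noise the test is optimal among all sequential tests, and \textit{two messages cease to be enough} under arbitrarily weak correlation (Theorem \ref{th:three}).

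The information number that governs the dependent case is the zero-rate exponent of Han \cite{Han} and Shalaby and Papamarcou \cite{SP}. For two terminals and finite alphabets it is known to be unchanged by interaction \cite{KPD}, and by sequential sampling when one error probability is held fixed \cite{ST}. What we add is that one test with budget three attains it under every hypothesis simultaneously, and that this budget cannot be lowered in general.

Section \ref{sec2} presents the two-bit test, Section \ref{sec3} treats budget one, and Section \ref{sec4} treats dependent sensors. Section \ref{sec5} discusses the limits of the results.

\section{Main results}\label{sec2}

For i.i.d.\ observations and $0\le\lambda\le1$, define
$$\kappa_k(\lambda):=-\log\int(f_0^k)^{1-\lambda}(f_1^k)^{\lambda}\,d\nu^k .$$
This is positive for $0<\lambda<1$. Jensen's inequality gives
\begin{equation}\label{jensen}
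\kappa_k(\lambda)\le\min\{\lambda I_0^k,(1-\lambda)I_1^k\},
\end{equation}
and Markov's inequality gives
\begin{equation}\label{chernoff}
\begin{split}
\Pro_0^k(Z_t^k\ge z)&\le e^{-t\kappa_k(\lambda)-\lambda z},\\
\Pro_1^k(Z_t^k\le z)&\le e^{-t\kappa_k(\lambda)+(1-\lambda)z}.
\end{split}
\end{equation}

In the rest of this section the observations need not be i.i.d. We assume that $\Pro_0^k$ and $\Pro_1^k$ are mutually absolutely continuous over every finite horizon, and that for some $I_0^k,I_1^k\in(0,\infty)$
\begin{equation}\label{slln}
\frac{Z_t^k}{t}\to I_1^k\quad\Pro_1^k\text{-a.s.},\qquad
\frac{Z_t^k}{t}\to-I_0^k\quad\Pro_0^k\text{-a.s.}
\end{equation}
To handle the moment of order $r\in\mathbb{N}$, we assume that for some $\varepsilon>0$ and every $k$
\begin{equation}\label{tail}
\sum_{t\ge1}t^{r-1}\bigl[\Pro_1^k(Z_t^k<\varepsilon t)+\Pro_0^k(Z_t^k>-\varepsilon t)\bigr]<\infty .
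\end{equation}
Both conditions follow from $r$-complete convergence in (\ref{slln}). In the i.i.d.\ case they hold for every $r$, by (\ref{chernoff}) with $\lambda=1/2$.

The lower bounds are known. Set $I_0^*:=\min_{\cA\in\cP}I_0^{\cA}$. By \cite[Theorem 3.1]{FT17}, condition (\ref{slln}) implies that for all $r\in\mathbb{N}$ and $\cA\in\cP$, as $\alpha,\beta\to0$ at arbitrary rates,
\begin{equation}\label{lower}
\begin{split}
\inf_{\ccab}\Exp_0[T^r]&\gtrsim(|\log\beta|/I_0^*)^r,\\
\inf_{\ccab}\Exp^{\cA}[T^r]&\gtrsim(|\log\alpha|/I_1^{\cA})^r .
\end{split}
\end{equation}
Randomized tests are covered, because $U$ can be appended to $X_1^1$ without changing any likelihood ratio.

To define the test, let
$$B:=|\log\alpha|+K\log2,\qquad A_k:=|\log\beta|\,I_0^k/I_0^* .$$
Given $\eta\in(0,1)$ and $0<a<\min_kA_k$, let
\begin{align*}
\sigma_k&:=\inf\{t\ge1: Z_t^k<(1-\eta)I_1^k\,t-a\},\\
\tau_k&:=\inf\{t\ge1: Z_t^k\notin(-A_k,B)\}.
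\end{align*}
Sensor $k$ sends the bit $0$ at time $\sigma_k$, provided $\sigma_k\le\tau_k$. At time $\tau_k$ it sends $1$ if $Z^k_{\tau_k}\ge B$, and $0$ otherwise. If the two times coincide, both bits are sent. Since $a<A_k$, an exit through $-A_k$ forces $\sigma_k\le\tau_k$, so this exit is announced by a second zero.

Let $\mathcal{S}_t$ be the set of sensors that have sent nothing up to and including time $t$. The fusion center computes, in $O(K)$ operations,
$$\hat Z_t:=\sum_{k\in\mathcal{S}_t}\bigl((1-\eta)I_1^k\,t-a\bigr)^+ .$$
It stops with decision $1$ as soon as a $1$ arrives or $\hat Z_t\ge B$. It stops with decision $0$ as soon as every sensor has sent two zeros. We denote this test by $(T_2,d_2)$. Note that $T_2\le\max_k\tau_k<\infty$.

The error constraints hold for every choice of $a$ and $\eta$.

\begin{theorem}\label{th:twoerr}
For all $\alpha,\beta\in(0,1)$, $(T_2,d_2)\in\ccab$.
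\end{theorem}

\begin{proof}
Each positive summand of $\hat Z_t$ is at most the corresponding $Z_t^k$. Hence on $\{d_2=1\}$ we have $Z_t^{\cB}\ge B$ for some $t$ and some nonempty $\cB\subset[K]$. Each $e^{Z^{\cB}}$ is a $\Pro_0$-martingale with mean one, so Ville's inequality gives $\Pro_0(d_2=1)\le2^Ke^{-B}=\alpha$.

On $\{d_2=0\}$ every $Z^k$ falls to $-A_k$ or below. Under $\Pro_1^k$ this has probability at most $e^{-A_k}$, by the same inequality for $e^{-Z^k}$. By independence, for $\cA\in\cP$,
$$\Pro^{\cA}(d_2=0)\le\prod_{k\in\cA}e^{-A_k}=\beta^{I_0^{\cA}/I_0^*}\le\beta .$$
\end{proof}

We now choose $a$ and $\eta$ so that
\begin{equation}\label{tuning}
\begin{gathered}
a\to\infty,\qquad a=o(|\log\alpha|),\qquad\eta\to0,\\
\max_k\Pro_1^k(\sigma_k<\infty)\to0 .
\end{gathered}
\end{equation}
This is always possible. For fixed $\eta$, (\ref{slln}) shows that $\sup_t[(1-\eta)I_1^kt-Z_t^k]$ is finite $\Pro_1^k$-a.s., so the last probability vanishes as $a\to\infty$. It still vanishes if $\eta$ decreases slowly enough with $a$.

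With this choice the test meets both bounds in (\ref{lower}).

\begin{theorem}\label{th:two}
Assume (\ref{slln}), (\ref{tail}) and (\ref{tuning}). As $\alpha,\beta\to0$ at arbitrary rates,
$$\Exp_0[T_2^r]\sim\Bigl(\frac{|\log\beta|}{I_0^*}\Bigr)^r\sim\inf_{\ccab}\Exp_0[T^r],$$
and for every $\cA\in\cP$
$$\Exp^{\cA}[T_2^r]\sim\Bigl(\frac{|\log\alpha|}{I_1^{\cA}}\Bigr)^r\sim\inf_{\ccab}\Exp^{\cA}[T^r].$$
\end{theorem}

\begin{proof}
Only the upper bounds remain. Under $\Pro_1^k$ let $S_x$ be the first time that $Z^k\ge x$, and under $\Pro_0^k$ let it be the first time that $Z^k\le-x$. By (\ref{slln}), $S_x/x\to1/I_j^k$ almost surely under $\Pro_j^k$ as $x\to\infty$. For $t\ge t_x:=\lceil x/\varepsilon\rceil$, the probability of $\{S_x>t\}$ is at most the bracket in (\ref{tail}). Therefore
$$\Exp_j^k(S_x^r-t_x^r)^+=\sum_{t\ge t_x}\bigl((t+1)^r-t^r\bigr)\Pro_j^k(S_x>t)\to0,$$
and $(S_x/x)^r$ is uniformly integrable as $x\to\infty$.

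Under $\Pro_0$, the time $T_2$ is at most the largest of the $K$ passage times to the levels $-A_k$. Since $A_k/I_0^k=|\log\beta|/I_0^*$ for every $k$, the first claim follows.

Under $\Pro^{\cA}$, the event $H:=\{\sigma_k=\infty\text{ for all }k\in\cA\}$ has probability tending to one. On $H$, a sensor in $\cA$ is silent until it sends a $1$, which ends the test. Hence, on $H$,
$$T_2\le\Bigl\lceil\frac{B+Ka}{(1-\eta)I_1^{\cA}}\Bigr\rceil\sim\frac{|\log\alpha|}{I_1^{\cA}} .$$
To handle $H^c$, fix $k\in\cA$ and let $E:=\{Z^k_{\tau_k}\le-A_k\}$. Outside $E$ we have $T_2\le\tau_k$, so
$$T_2^r\le\tau_k^r+\mathbf{1}_E\sum_{j\ne k}\tau_j^r .$$
Uniform integrability gives $\Exp^{\cA}[\tau_k^r;H^c]=o(B^r)$. By independence, the last term has expectation at most $e^{-A_k}\,O(B^r+|\log\beta|^r)$. This is also $o(B^r)$, because $A_k$ is a fixed multiple of $|\log\beta|$.
\end{proof}

\section{The one-shot setup}\label{sec3}

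From here on the observations are i.i.d.\ over time, $\cP$ consists of all nonempty subsets and, as in \cite{FT13},
$$L:=|\log\alpha|,\qquad|\log\beta|/L\to\rho\in(0,\infty).$$
For $t,b>0$ define Hoeffding's exponent in the form
$$h_k(t,b):=\sup_{0\le\lambda<1}\frac{t\kappa_k(\lambda)-\lambda b}{1-\lambda}.$$
Put $s=\lambda/(1-\lambda)$. By (\ref{jensen}), the ratio is at most $\min\{stI_0^k,\,tI_1^k-sb\}$, so
\begin{equation}\label{strict}
0\le h_k(t,b)<tI_1^k .
\end{equation}
The function $h_k$ is convex, hence continuous. It is positively homogeneous of degree one, nondecreasing in $t$ and nonincreasing in $b$. For $\cA\in\cP$, let $u_{\cA}$ be the smallest $u>0$ such that
\begin{equation}\label{uA}
\sum_{k\in\cA}h_k(u,\rho)\ge1\quad\text{or}\quad u\max_{k\in\cA}I_1^k\ge1 .
\end{equation}
We will show that $u_{\cA}L$ is, to first order, the optimal expected sample size with budget one.

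For $\Pro'\ll\Pro$, any event $E$ and any real $x$,
\begin{equation}\label{cm}
\Pro'(E)\le e^x\,\Pro(E)+\Pro'\Bigl(\log\frac{d\Pro'}{d\Pro}>x\Bigr).
\end{equation}
Write $X_t:=(X_t^1,\ldots,X_t^K)$. Let $\Pro'$ be a law of $(X_1,\ldots,X_n)$, where $n$ and $\Pro'$ may depend on $\alpha,\beta$. We say that $\Pro'$ is \textit{within $x$ of $\Pro$} if $\Pro'\ll\Pro$ on these observations and, for some fixed $\gamma>0$, their log-likelihood ratio is at most $(1-\gamma)x$ with $\Pro'$-probability tending to one. By (\ref{cm}), if $\Pro'$ is within $L$ of $\Pro_0$, then tests in $\ccab$ satisfy
\begin{equation}\label{noearly}
\Pro'(T\le n,\ d=1)\to0 .
\end{equation}

The next lemma says that a sensor must keep its last message while its data are inconclusive. It does not use independence across sensors, and we will apply it again in Section \ref{sec4}.

\begin{lemma}\label{lem:last}
Suppose that the sensors other than $k$ have the same joint law under $\Pro_0$ and $\Pro^{\{k\}}$. For a one-way test in $\ccab$ with budget $q$, let $F$ be the event that the rule of sensor $k$ issues its $q$-th message by time $n$. If $\Pro'$ is within $|\log\alpha|$ of $\Pro_0$ and within $|\log\beta|$ of $\Pro^{\{k\}}$, then $\Pro'(F)\to0$.
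\end{lemma}

\begin{proof}
Extend $\Pro'$ by drawing $U$ and the data after time $n$ independently of the past, as under $\Pro_0$. Then $\Pro'\ll\Pro_0$, so $T<\infty$ $\Pro'$-a.s. Let $\mathcal{G}$ be generated by $U$, by $X_1,\ldots,X_n$ and by all later observations of the other sensors. On $F$ sensor $k$ never speaks after time $n$, so $F\cap\{d=j\}\in\mathcal{G}$ for $j=0,1$.

On $\mathcal{G}$, the likelihood ratios of $\Pro'$ against $\Pro_0$ and against $\Pro^{\{k\}}$ are those of $X_1,\ldots,X_n$. Two applications of (\ref{cm}) give
\begin{align*}
\Pro'(F,\,d=1)&\le\alpha^{\gamma}+o(1),\\
\Pro'(F,\,d=0)&\le\beta^{\gamma}+o(1),
\end{align*}
and the lemma follows by addition.
\end{proof}

We begin with the lower bound.

\begin{theorem}\label{th:onelow}
For one-way tests in $\ccab$ with budget one, $\Pro^{\cA}(T\le uL)\to0$ for every $\cA\in\cP$ and $u<u_{\cA}$. In particular, $\Exp^{\cA}[T]\gtrsim u_{\cA}L$.
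\end{theorem}

\begin{proof}
Let $0<u<u_{\cA}$ and $n:=\lfloor uL\rfloor$. Then $uI_1^k<1$ for all $k\in\cA$, and by continuity $\sum_{k\in\cA}h_k(u,\rho')<1$ for some $\rho'\in(0,\rho)$. We claim that for each $k\in\cA$ there is a density $g^k$ with
\begin{equation}\label{gk}
uD(g^k\|f_1^k)\le\rho',\qquad uD(g^k\|f_0^k)\le h_k(u,\rho').
\end{equation}
If $uI_0^k\le\rho'$, take $g^k=f_0^k$. Otherwise consider the densities $g_\lambda:=e^{\kappa_k(\lambda)}(f_0^k)^{1-\lambda}(f_1^k)^{\lambda}$. By dominated convergence, $D(g_\lambda\|f_1^k)$ varies continuously from $I_0^k$ to $0$ as $\lambda$ runs over $[0,1]$. Choose $\lambda\in(0,1)$ at which it equals $\rho'/u$. The identity
$$(1-\lambda)D(g_\lambda\|f_0^k)+\lambda D(g_\lambda\|f_1^k)=\kappa_k(\lambda)$$
then gives (\ref{gk}) for $g^k=g_\lambda$.

Fix $k\in\cA$. Let sensor $k$ have density $g^k$ or $f_1^k$, and let the others be unaffected. In both cases the law of large numbers shows that Lemma \ref{lem:last} applies with $q=1$. Thus, under either density, sensor $k$ is silent through time $n$ with probability tending to one. This event depends only on $U$ and $X^k$.

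Now let $\Pro'$ give density $g^k$ to every $k\in\cA$ and $f_0^k$ to the others. Couple $\Pro'$ and $\Pro^{\cA}$ so that they share $U$ and the data outside $\cA$. With probability tending to one, the fusion center receives the same messages through time $n$ in both runs. Hence
$$\Pro^{\cA}(T\le n)\le\beta+\Pro'(T\le n,\ d=1)+o(1).$$
By (\ref{gk}), $\Pro'$ is within $L$ of $\Pro_0$, and (\ref{noearly}) finishes the proof.
\end{proof}

A single bit per sensor attains this bound, by means of a curved boundary of the type studied by Schwarz \cite{Sch}. Set $B:=L+\log(K+2^K)$, $b_t:=|\log\beta|+\log(t(t+1))$ and
$$z_t^k:=\sup_{0\le\lambda<1}\frac{t\kappa_k(\lambda)-b_t}{1-\lambda}.$$
Sensor $k$ speaks at the first $t$ at which $Z_t^k\ge B$ or $Z_t^k<z_t^k$. It sends $1$ if $Z_t^k\ge B$, and $0$ otherwise. With $\mathcal{S}_t$ again the set of silent sensors, the fusion center decides $1$ as soon as a $1$ arrives or
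$$\sum_{k\in\mathcal{S}_t}h_k(t,b_t)\ge B .$$
It decides $0$ once it has received $K$ zeros. We denote this test by $(T_1,d_1)$.

\begin{theorem}\label{th:oneup}
The test $(T_1,d_1)$ belongs to $\ccab$, and for every $\cA\in\cP$
$$\Exp_0[T_1]\sim\frac{|\log\beta|}{\min_kI_0^k},\qquad\Exp^{\cA}[T_1]\sim u_{\cA}L .$$
\end{theorem}

\begin{proof}
Apply (\ref{chernoff}) with $z=(t\kappa_k(\lambda)-b_t)/(1-\lambda)$ and optimize each bound over $\lambda$. This gives
$$\Pro_1^k(Z_t^k<z_t^k)\le e^{-b_t},\qquad\Pro_0^k(Z_t^k\ge z_t^k)\le e^{-h_k(t,b_t)} .$$
An affected sensor therefore sends $0$ with probability at most $\sum_te^{-b_t}=\beta$, which bounds the type-II error.

For nonempty $\cB$, let $n_{\cB}$ be the first $t$ with $\sum_{k\in\cB}h_k(t,b_t)\ge B$. If $d_1=1$, then either some $Z^k$ reaches $B$ or some set $\cB$ is silent through time $n_{\cB}$. Each of these events has $\Pro_0$-probability at most $e^{-B}$, so $\Pro_0(d_1=1)\le\alpha$.

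Since $h_k(t,b)\ge2t\kappa_k(1/2)-b$, we have $T_1\le\max_kn_{\{k\}}=O(L)$ on every path. It is therefore enough to bound $T_1$ in probability. Write $n:=\lceil uL\rceil$ and note that $b_n/L\to\rho$.

Under $\Pro_0$ take $u>\rho/\min_kI_0^k$. Since $z_n^k\ge-b_n$, every sensor has spoken by time $n$ with probability tending to one, and then $T_1\le n$.

Under $\Pro^{\cA}$ take $u>u_{\cA}$. For $s\ge1$ we have $h_k(st,b)\ge sh_k(t,b)$, so one of the inequalities in (\ref{uA}) is strict. We may assume that no sensor in $\cA$ sends $0$. If the first inequality is strict, then eventually $n_{\cA}\le n$, and hence $T_1\le n$. If the second is strict, then with probability tending to one $Z_n^k\ge B$ for some $k\in\cA$, and again $T_1\le n$.

The matching lower bounds are (\ref{lower}) and Theorem \ref{th:onelow}.
\end{proof}

These two theorems have the following consequences.
\begin{enumerate}
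\item If $|\cA|\ge2$, both conditions in (\ref{uA}) fail at $u=1/I_1^{\cA}$, the first by (\ref{strict}). Hence $u_{\cA}>1/I_1^{\cA}$. In view of Theorem \ref{th:two}, \textit{for every $K\ge2$ the smallest budget that allows asymptotic optimality is exactly two.}
\item For identical Gaussian mean shifts with $I_0^k=I_1^k=I$, we have $\kappa_k(\lambda)=I\lambda(1-\lambda)$ and $h_k(t,b)=((\sqrt{tI}-\sqrt b)^+)^2$. Thus
$$u_{\cA}=\frac1I\min\Bigl\{1,\bigl(\sqrt\rho+|\cA|^{-1/2}\bigr)^2\Bigr\}.$$
For $\alpha=\beta$, the second message divides the expected sample size by $|\cA|$.
\end{enumerate}

\section{The dependent setup}\label{sec4}

The vectors $X_t$ remain i.i.d., but their coordinates, which we take to lie in Polish spaces, may now be dependent. For $\cA\subset[K]$, let $\mu_{\cA}^k$ have density $f_1^k$ if $k\in\cA$ and $f_0^k$ otherwise. Let $\Pi_{\cA}$ be the set of all joint laws with these marginals.

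When $\cA$ is the affected set, the law of $X_t$ is only known to lie in a nonempty, weakly closed family $\cQ_{\cA}\subset\Pi_{\cA}$. A singleton represents known dependence, and $\cQ_{\cA}=\Pi_{\cA}$ represents entirely unknown dependence. The constraints defining $\ccab$ are imposed on every member of these families. We write $\Pro_P,\Exp_P$ when $X_t$ has law $P$.

Call a law $Q$ \textit{regular} if $Q\ge\bigotimes_k(g^k\nu^k)$ as measures, for some functions $g^k\ge0$ such that
$$\int f_j^k\log^+(f_j^k/g^k)\,d\nu^k<\infty,\qquad j=0,1 .$$
We assume that each $\cQ_{\cA}$ either consists of regular laws, or is convex and contains a regular law. This covers independent sensors, the choice $\cQ_{\cA}=\Pi_{\cA}$, nonsingular Gaussian models and positive laws on finite alphabets.

For $\cA\ne\emptyset$ put $L_{\cA}:=|\log\alpha|$ and $\cO_{\cA}:=\cQ_{\emptyset}$. Put also $L_{\emptyset}:=|\log\beta|$ and $\cO_{\emptyset}:=\bigcup_{\cB\ne\emptyset}\cQ_{\cB}$. Thus $\cO_{\cA}$ is the hypothesis opposed to $\cA$. Define
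\begin{equation}\label{J}
J_{\cA}:=\inf\{D(R\|Q):R\in\Pi_{\cA},\ Q\in\cO_{\cA}\}.
\end{equation}
A regular $Q$ satisfies, with $\mu_k=\mu_{\cA}^k$,
\begin{equation}\label{minor}
Q\ge\bigotimes_k(e^{-c_k}\mu_k)\quad\text{for some }0\le c_k\in L^1(\mu_k).
\end{equation}
Taking $R=\bigotimes_k\mu_k$ shows that $J_{\cA}<\infty$. Passing to a marginal and using (\ref{jensen}) shows that $J_{\cA}\ge2c$, where $c:=\min_k\kappa_k(1/2)>0$.

Our lower bound allows interaction. In a \textit{broadcast test}, the sensors are polled in turn after each observation time. Each one stays silent or broadcasts a bit, on the basis of $U$, its own data and everything broadcast so far. Polling is repeated until a whole round is silent. The fusion center stops and decides on the basis of $U$ and this public record, so any feedback it could give is already known to the sensors. Let $N_T$ be the number of bits broadcast up to time $T$.

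The key estimate concerns product sets. For positive laws on finite alphabets, \cite{SP} obtains such an estimate from the blowing-up lemma. We instead tensorize a reverse H\"older-type inequality, an approach to converses developed in \cite{LHV}.

\begin{lemma}\label{lem:rect}
Assume (\ref{minor}). Let $R$ have marginals $\mu_1,\ldots,\mu_K$ and $D_*:=D(R\|Q)<\infty$, and let $\varepsilon>0$. There are $p\ge2$ and sets $G_{k,n}$ with $\mu_k^n(G_{k,n})\to1$ such that, for all $n$ and all measurable $C_k\subset G_{k,n}$,
$$Q^n\Bigl(\prod_kC_k\Bigr)\ge e^{-n(D_*+(K+1)\varepsilon)}\prod_k\mu_k^n(C_k)^p .$$
\end{lemma}

\begin{proof}
Choose $M>0$ so that $w_k:=(c_k-M)^+$ satisfies $\int w_k\,d\mu_k<\varepsilon$ for all $k$. Let $G_{k,n}$ be the set of sequences with $\sum_{t\le n}w_k(x_t^k)\le n\varepsilon$. Then $\mu_k^n(G_{k,n})\to1$. Put $\tilde Q:=e^{\sum_kw_k}Q$ and $\Gamma:=e^{KM}$, so that $\tilde Q\ge Q$ and $\tilde Q\ge\Gamma^{-1}\bigotimes_k\mu_k$.

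We show that, for large $p$, all bounded measurable functions $v_k\ge0$ of the respective coordinates satisfy
\begin{equation}\label{rh}
\int\prod_kv_k^p\,d\tilde Q\ge e^{-D_*-\varepsilon}\prod_k\Bigl(\int v_k\,d\mu_k\Bigr)^p .
\end{equation}
Normalize so that $\int v_k\,d\mu_k=1$. Then $\int v_k^p\,d\mu_k\ge1$ for every $k$. If one of these integrals is at least $\Gamma$, the left side of (\ref{rh}) is at least one and we are done.

Otherwise set $y_k:=p(v_k-1)$, which has mean zero. For $p\ge2$ and $y\ge-p$ we have $(1+y/p)^p\ge1+y+(y^+)^2/4$. It follows that
$$\int(y_k^+)^2d\mu_k\le4\Gamma,\qquad\int y_k^-d\mu_k=\int y_k^+d\mu_k\le2\sqrt\Gamma .$$
For $S>2K\sqrt\Gamma$ let $E:=\{\min_ky_k\ge-S\}$. Then $\delta:=R(E^c)\le2K\sqrt\Gamma/S<1$. If $p\ge2S$, then $p\log v_k\ge y_k-y_k^2/p$ on $E$. Since $y_k$ has mean zero under $R$, the Cauchy--Schwarz inequality gives $\int_Ey_k\,dR\ge-2\sqrt{\Gamma\delta}$. Hence
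$$\int_Ep\log v_k\,dR\ge-2\sqrt{\Gamma\delta}-(S^2+4\Gamma)/p=:-\zeta .$$
Let $R_E:=R(\cdot\,|E)$ and let $H$ be the binary entropy function. Since $\int_{E^c}\log(dR/dQ)\,dR\ge\delta\log\delta$, we have $(1-\delta)D(R_E\|Q)\le D_*+H(\delta)$. By Jensen's inequality,
\begin{align*}
\log\int\prod_kv_k^p\,dQ&\ge\sum_k\int p\log v_k\,dR_E-D(R_E\|Q)\\
&\ge-\frac{D_*+H(\delta)+K\zeta}{1-\delta}.
\end{align*}
Taking first $S$ and then $p$ large, independently of the $v_k$, proves (\ref{rh}).

Now start from the indicators of the sets $C_k$ and apply (\ref{rh}) to the time indices $n,n-1,\ldots,1$ in turn. Each step replaces the $k$-th function by its $\mu_k$-integral over that index. The result is
$$\tilde Q^n\Bigl(\prod_kC_k\Bigr)\ge e^{-n(D_*+\varepsilon)}\prod_k\mu_k^n(C_k)^p .$$
Finally, $\tilde Q^n\le e^{Kn\varepsilon}Q^n$ on $\prod_kG_{k,n}$.
\end{proof}

The lemma yields a lower bound for all broadcast tests with a vanishing communication rate.

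\begin{theorem}\label{th:deplow}
Let $\cA\subset[K]$ and $P\in\cQ_{\cA}$. Consider broadcast tests in $\ccab$ such that $N_T/L\to0$ in $\Pro_P$-probability. Then $\Pro_P(T\le uL_{\cA})\to0$ for every $u<1/J_{\cA}$. In particular, $\Exp_P[T]\gtrsim L_{\cA}/J_{\cA}$.
\end{theorem}

\begin{proof}
Let $0<u<1/J_{\cA}$. Choose $R\in\Pi_{\cA}$, $Q\in\cO_{\cA}$ and $\varepsilon>0$ so that
$$\theta:=u\bigl(D(R\|Q)+(K+1)\varepsilon\bigr)<1 .$$
We may take $Q$ regular. Indeed, in the convex case we can mix it with a regular law of small weight $\delta$, which raises $D(R\|Q)$ by at most $-\log(1-\delta)$.

Let $n:=\lfloor uL_{\cA}\rfloor$ and choose integers $b=o(L)$ with $\Pro_P(N_T>b)\to0$. Let $W$ be the event that $T\le n$, $N_T\le b$ and the decision is the correct one under $P$. Then $\Pro_Q(W)\le e^{-L_{\cA}}$, and it suffices to prove $\Pro_P(W)\to0$.

On $W$, the public record is a word of length at most $K(n+b)$ over $\{\text{silence},0,1\}$, with at most $b$ nonsilent letters. The number $V$ of such words is $e^{o(L)}$. Fix a value $s$ of the seed. Each letter is determined by the preceding letters and the data of one sensor, so the data that produce a given word form a product set. The section $W_s$ of $W$ is therefore a union of at most $V$ product sets. Intersect each of them with $G:=\prod_kG_{k,n}$.

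Call $s$ \textit{heavy} if one of these intersections has $P^n$-probability at least $1/(VL)$. Each factor of that set then has marginal probability at least $1/(VL)$, and Lemma \ref{lem:rect} gives
$$Q^n(W_s)\ge e^{-\theta L_{\cA}}(VL)^{-Kp}.$$
So the seed is heavy with probability at most $e^{-(1-\theta)L_{\cA}}(VL)^{Kp}$, which tends to zero. For all other seeds, $P^n(W_s)\le1/L+P^n(G^c)$, which also tends to zero.
\end{proof}

We next attain this bound with three pulses per sensor, that is, messages with no content. The test makes a tentative decision and then confirms it, as in the coding scheme of \cite{YI}. The confirmation checks that each marginal sample is typical, as in \cite{Han}. A sensor does not know when the fusion center plans to stop, so it checks continually and reports only a failure.

For each $k$, fix continuous $[0,1]$-valued functions $\psi_1^k,\psi_2^k,\ldots$ whose integrals determine a probability measure on the $k$-th space. Let $m\to\infty$ be an integer with $m\le L$, and set
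$$n_0:=\lceil\sqrt L\rceil,\quad a:=L^{2/3},\quad N:=n_0+\Bigl\lceil\frac1c\log\frac{2K}{\alpha\wedge\beta}\Bigr\rceil .$$
Sensor $k$ acts as follows.
\begin{enumerate}
\item At time $n_0$ it sends a pulse if $Z^k_{n_0}>0$. Let $j=1$ if it does, and $j=0$ otherwise.
\item It sends a pulse at the first $t\in(n_0,N)$, if any, at which
$$\max_{i\le m}\Bigl|\sum_{s=n_0+1}^t\Bigl(\psi_i^k(X_s^k)-\int\psi_i^kf_j^k\,d\nu^k\Bigr)\Bigr|>a .$$
\item At time $N$ it sends a pulse if $Z_N^k>0$.
\end{enumerate}
These rules involve only the marginal densities.

Let $J_{\cA}^m(\eta)$ be the infimum in (\ref{J}) when the constraint $R\in\Pi_{\cA}$ is relaxed to
$$\Bigl|\int\psi_i^k\,dR-\int\psi_i^k\,d\mu_{\cA}^k\Bigr|\le\eta,\qquad k\in[K],\ i\le m .$$
With $\inf\emptyset=\infty$, set
$$n_{\cA}:=\inf\{n\ge1:nJ_{\cA}^m(a/n)\ge L_{\cA}+\log2\}.$$
Let $\hat{\cA}$ be the set of sensors that send a pulse at time $n_0$. If $n_0+n_{\hat{\cA}}<N$ and no pulse arrives during $(n_0,n_0+n_{\hat{\cA}}]$, the fusion center stops at the end of this interval and decides $1$ exactly when $\hat{\cA}\ne\emptyset$. Otherwise it stops at time $N$ and decides $1$ exactly when a pulse arrives at that time. We denote this test by $(T_3,d_3)$.

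\begin{theorem}\label{th:deperr}
For all $\alpha,\beta\in(0,1)$, $(T_3,d_3)\in\ccab$.
\end{theorem}

\begin{proof}
We use Csisz\'ar's bound for convex sets \cite{Csi}, whose short proof we recall. Fix $\cA$ and $Q\in\cO_{\cA}$. Let $E$ be the event that, in a sample of size $n$, the average of each $\psi_i^k$ with $i\le m$ is within $a/n$ of its $\mu_{\cA}^k$-mean. If $Q^n(E)>0$, the law $Q^n(\cdot\,|E)$ is exchangeable, and its one-step marginal $R$ satisfies the relaxed constraint with $\eta=a/n$. Hence
\begin{align*}
-\log Q^n(E)&=D\bigl(Q^n(\cdot\,|E)\,\|\,Q^n\bigr)\\
&\ge nD(R\|Q)\ge nJ_{\cA}^m(a/n).
\end{align*}

The data after time $n_0$ are independent of $\hat{\cA}$. Given $\hat{\cA}=\cA$, a decision before time $N$ is wrong only if the true law lies in $\cO_{\cA}$, and it requires $E$ with $n=n_{\cA}$. Such decisions thus contribute at most $\alpha/2$ and $\beta/2$ to the two error probabilities. By (\ref{chernoff}), a wrong decision at time $N$ has probability at most $Ke^{-cN}\le(\alpha\wedge\beta)/2$.
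\end{proof}

The test attains the bound of Theorem \ref{th:deplow} under all hypotheses at once.

\begin{theorem}\label{th:depup}
For every $\cA\subset[K]$, including $\cA=\emptyset$,
$$\sup_{P\in\cQ_{\cA}}\Exp_P[T_3]\lesssim L_{\cA}/J_{\cA}.$$
\end{theorem}

\begin{proof}
We first show that $J_{\cA}^m(\eta)\to J_{\cA}$ as $m\to\infty$ and $\eta\to0$. Clearly $J_{\cA}^m(\eta)\le J_{\cA}$. Along any such sequence, choose pairs $(R_l,Q_l)$ that come within $1/l$ of the infimum. The family $\cO_{\cA}$ is weakly closed, and it is tight because its marginals range over a finite set. The inequality
$$R_l(E)\log\frac1{Q_l(E)}\le D(R_l\|Q_l)+\log2,$$
valid for every event $E$, shows that $(R_l)$ is tight too. Every subsequential limit $(R,Q)$ has $Q\in\cO_{\cA}$ and, by the choice of the $\psi_i^k$, $R\in\Pi_{\cA}$. Joint lower semicontinuity of the divergence now gives the claim.

Since $a=o(L)$, it follows that $n_0+n_{\cA}\lesssim L_{\cA}/J_{\cA}$. Since $J_{\cA}\ge2c$, eventually $n_0+n_{\cA}<N$. Under any $P\in\cQ_{\cA}$, (\ref{chernoff}) and Hoeffding's inequality then give
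$$\Pro_P(T_3\ne n_0+n_{\cA})\le Ke^{-cn_0}+2KmNe^{-2a^2/N}.$$
The right side tends to zero, and $T_3\le N=O(L)$ on every path. This proves the theorem.
\end{proof}

We compare this performance with that of centralized tests. By (\ref{cm}) and the law of large numbers, all tests in $\ccab$ satisfy $\Exp_P[T]\gtrsim L_{\cA}/D(P\|Q)$ whenever $P\in\cQ_{\cA}$, $Q\in\cO_{\cA}$ and $D(P\|Q)<\infty$.
\begin{enumerate}
\item If $\cQ_{\cA}=\Pi_{\cA}$, this gives $\sup_{P\in\cQ_{\cA}}\Exp_P[T]\gtrsim L_{\cA}/J_{\cA}$. So when the dependence is unknown, $(T_3,d_3)$ is asymptotically minimax among all sequential tests.
\item Suppose that $\cQ_{\cA}=\{P_{\cA}\}$ for all $\cA$, and that each $\log(dP_{\cA}/dP_{\emptyset})$ is a sum of functions of single coordinates, integrable under both marginals. For $R\in\Pi_{\cA}$ we then have
$$D(R\|P_{\emptyset})=D(R\|P_{\cA})+D(P_{\cA}\|P_{\emptyset}),$$
and likewise with $\cA$ and $\emptyset$ exchanged. Hence $J_{\cA}=D(P_{\cA}\|P_{\emptyset})$ for $\cA\ne\emptyset$, and $J_{\emptyset}=\min_{\cA\ne\emptyset}D(P_{\emptyset}\|P_{\cA})$. So $(T_3,d_3)$ is asymptotically optimal among all sequential tests. This covers mean shifts in Gaussian noise with any nonsingular covariance.
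\item In general the two information numbers differ. If $P_{\emptyset}$ is a product law and $P_{\cA}$ is not, then $J_{\cA}=I_1^{\cA}<D(P_{\cA}\|P_{\emptyset})$.
\end{enumerate}

It remains to show that the third message cannot be spared. Let $X_t$ be Gaussian under $\Pro^{\cA}$, with mean the indicator vector $\mathbf{1}_{\cA}$ and a known nonsingular covariance $\Sigma$. Put $\Omega:=\Sigma^{-1}$ and $D_{\cA}:=\frac12\mathbf{1}_{\cA}^{\top}\Omega\mathbf{1}_{\cA}$. We assume that larger sets carry more information:
\begin{equation}\label{mono}
D_{\cA}<D_{\cB}\quad\text{whenever }|\cA|<|\cB| .
\end{equation}
This holds for every $\Sigma$ in a neighborhood of the identity.

\begin{theorem}\label{th:three}
Let $K\ge3$ and $\rho\ge1$, and assume (\ref{mono}). The smallest budget of an asymptotically optimal one-way test is two if $\Sigma$ is diagonal, and three otherwise.
\end{theorem}

\begin{proof}
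The diagonal case was settled in Section \ref{sec3}, and budget three suffices by the second remark above. Suppose that $\Sigma$ is not diagonal and that a one-way test with budget two is asymptotically optimal. Then $\Exp^{\cA}[T]\sim L/D_{\cA}$ for every $\cA\ne\emptyset$. By (\ref{noearly}), $\Pro^{\cA}(T\le uL)\to0$ for $u<1/D_{\cA}$. Together these imply
\begin{equation}\label{inprob}
T/L\to1/D_{\cA}\quad\text{in }\Pro^{\cA}\text{-probability}.
\end{equation}

We first select a sensor. Some $3\times3$ principal submatrix of $\Omega$ has a nonzero off-diagonal entry. The three pairwise sums of its entries above the diagonal cannot all vanish. So there are a sensor $k$ and a two-element set $\cA_0\not\ni k$ with $w(\cA_0)\ne0$, where $w(\cA):=\sum_{j\in\cA}\Omega_{kj}$. Let $\cA_1$ be any two-element set containing $k$. By (\ref{mono}),
$$w(\cA_1)=D_{\cA_1}-D_{\cA_1\setminus\{k\}}+\Omega_{kk}/2>0 .$$
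Fix $u>1/D_{[K]}$ such that $u<1/D_{\cA}$ for every proper nonempty subset $\cA$. Let $n:=\lfloor uL\rfloor$, and let $G$ be the event that sensor $k$ issues a message by time $n$.

We claim that $\Pro^{\cA}(G)\to0$ for $\cA\in\{\cA_0,\cA_1\}$. Choose $\varepsilon>0$ so small that $(1+\varepsilon)^2D_{\{k\}}<D_{\cA}$ and
$$D':=D_{\cA}-\varepsilon|w(\cA)|+\varepsilon^2\Omega_{kk}/2<D_{\cA}.$$
Then choose $u'>1/D_{\cA}$ so close to $1/D_{\cA}$ that
\begin{equation}\label{choice}
u'(1+\varepsilon)^2D_{\{k\}}<1,\qquad uD_{\cA}+(u'-u)D'<1,
\end{equation}
and let $n':=\lfloor u'L\rfloor$. Draw $X$ from $\Pro^{\cA}$. Obtain $X'$ by subtracting $\varepsilon\operatorname{sgn}w(\cA)$ from $X_t^k$ for $n<t\le n'$, and let $\Pro'$ be its law. Run the test on $X$ and on $X'$ with the same seed.

In either run, the observations of sensor $k$ have deterministic means $m_t\in[-\varepsilon,1+\varepsilon]$. Consider the Gaussian law with covariance $\Sigma$, these means at sensor $k$, and mean zero elsewhere. Its log-likelihood ratios up to time $n'$ against $\Pro_0$ and $\Pro^{\{k\}}$ have variance $O(L)$ and expectations
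$$D_{\{k\}}\sum_{t\le n'}m_t^2\qquad\text{and}\qquad D_{\{k\}}\sum_{t\le n'}(m_t-1)^2 .$$
By the first inequality in (\ref{choice}) and $\rho\ge1$, Lemma \ref{lem:last} applies to this law with $q=2$. The messages of sensor $k$ depend only on $U$ and its own data. So, with probability tending to one, it sends no second message by time $n'$ in either run.

If in addition $G$ occurs, sensor $k$ sends the same single message in both runs through time $n'$. The other sensors see identical data, so the two runs agree through that time. By (\ref{inprob}),
$$\Pro'(T\le n',\ d=1)\ge\Pro^{\cA}(G)-o(1).$$
The log-likelihood ratio of $\Pro'$ against $\Pro_0$ up to time $n'$ has mean $nD_{\cA}+(n'-n)D'$ and variance $O(L)$. By the second inequality in (\ref{choice}), $\Pro'$ is within $L$ of $\Pro_0$. The left side thus tends to zero by (\ref{noearly}), which proves the claim.

Since $k\notin\cA_0$ and $k\in\cA_1$, sensor $k$ is silent through time $n$ with probability tending to one, whether or not it is affected. Couple $\Pro^{[K]}$ and $\Pro^{[K]\setminus\{k\}}$ by subtracting $1$ from all observations of sensor $k$. This gives
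$$\Pro^{[K]}(T\le n)-\Pro^{[K]\setminus\{k\}}(T\le n)\to0 .$$
By (\ref{inprob}) and the choice of $u$, the first probability tends to one and the second to zero. This is a contradiction.
\end{proof}

\section{Extensions}\label{sec5}

The lower bounds of Sections \ref{sec3} and \ref{sec4} hold in probability, and $T_1$ and $T_3$ are $O(L)$ on every path. The optimality of these two tests within their classes therefore extends to every moment of the sample size.

The regularity assumption cannot simply be dropped from Theorem \ref{th:deplow}. Take two identical binary sensors that see the same symbol under the null and independent symbols otherwise. Then $J_{\{1,2\}}=I_1^1$ is finite. Yet if both forward their first $\lceil\sqrt L\rceil$ symbols, the null can be rejected without risk at the first disagreement, and under the alternative such a disagreement occurs with probability tending to one.

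All our results are of first order, with $K$ fixed. The tests rely on a common clock and on reliable links, since a lost message would be read as silence. We do not know the best achievable sample sizes for dependent sensors with a budget of one or two.

\begin{thebibliography}{99}

\bibitem{FT13} G. Fellouris and A. Tartakovsky, ``Unstructured sequential testing in sensor networks,'' arXiv:1311.2336, 2013.

\bibitem{FT17} G. Fellouris and A. G. Tartakovsky, ``Multichannel sequential detection---Part I: Non-i.i.d.\ data,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, 2017. Theorem numbering as in arXiv:1601.03379.

\bibitem{CF} A. Chaudhuri and G. Fellouris, ``Joint sequential detection and isolation for dependent data streams,'' arXiv:2207.00120, 2022.

\bibitem{FTa} G. Fellouris and A. G. Tartakovsky, ``Almost optimal sequential tests of discrete composite hypotheses,'' \textit{Statist. Sinica}, vol. 23, 2013.

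\bibitem{LS} J. Liu and Y. Song, ``Sequential multiple testing: A second-order asymptotic analysis,'' arXiv:2603.04685, 2026.

\bibitem{Mei} Y. Mei, ``Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, 2008.

\bibitem{FM} G. Fellouris and G. V. Moustakides, ``Decentralized sequential hypothesis testing using asynchronous communication,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{LLWL} S. Li, X. Li, X. Wang, and J. Liu, ``Decentralized sequential composite hypothesis test based on one-bit communication,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{TLY} A. G. Tartakovsky, X. R. Li, and G. Yaralov, ``Sequential detection of targets in multichannel systems,'' \textit{IEEE Trans. Inf. Theory}, vol. 49, 2003.

\bibitem{RWB} C. Rago, P. Willett, and Y. Bar-Shalom, ``Censoring sensors: A low-communication-rate scheme for distributed detection,'' \textit{IEEE Trans. Aerosp. Electron. Syst.}, vol. 32, 1996.

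\bibitem{Hoe} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \textit{Ann. Math. Statist.}, vol. 36, 1965.

\bibitem{Han} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \textit{IEEE Trans. Inf. Theory}, vol. 33, 1987.

\bibitem{SP} H. M. H. Shalaby and A. Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \textit{IEEE Trans. Inf. Theory}, vol. 38, 1992.

\bibitem{KPD} G. Katz, P. Piantanida, and M. Debbah, ``Collaborative distributed hypothesis testing,'' arXiv:1604.01292, 2016.

\bibitem{ST} S. Salehkalaibar and V. Y. F. Tan, ``Distributed sequential hypothesis testing with zero-rate compression,'' arXiv:2109.08614, 2021.

\bibitem{Sch} G. Schwarz, ``Asymptotic shapes of Bayes sequential testing regions,'' \textit{Ann. Math. Statist.}, vol. 33, 1962.

\bibitem{LHV} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129, 2018.

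\bibitem{YI} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \textit{IEEE Trans. Inf. Theory}, vol. 25, 1979.

\bibitem{Csi} I. Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \textit{Ann. Probab.}, vol. 12, 1984.

\end{thebibliography}

\end{document}
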